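# A Converse for Prefix Covers in Every Variable Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Gopalan, Klivans and Meka learn functions of halfspaces by showing that these functions have small prefix covers. Their covers exist under every ordering of the variables. We prove a lower bound, valid for all Boolean functions, showing that little else has this property.

Under the uniform distribution on $\{0,1\}^n$, a function that is $(\varepsilon,W)$-prefix coverable in every order is $n^3\varepsilon$-close to a function of $O(\log(W/\varepsilon))$ periodic halfspaces and $\mathrm{polylog}(nW/\varepsilon)$ individual variables. A periodic halfspace is a threshold of a linear form modulo 1. The number of periodic halfspaces is optimal up to a constant factor when, for instance, $W=1/\varepsilon$ is a large polynomial in $n$.

**Keywords:** Prefix covers, Halfspaces, Lower bounds, Linear sketches, One-way communication.

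## 1. Introduction

Prefix covers give a simple sufficient condition for learning with membership queries. A function is $(\varepsilon,W)$-prefix coverable if, for each $i$, the restrictions obtained by setting its first $i$ variables all lie within distance $\varepsilon$ of $W$ representative restrictions. Gopalan, Klivans and Meka (2012) introduced this notion and learned such functions to error $4n\varepsilon$ in time $\mathrm{poly}(n,W,1/\varepsilon)$.

Building on Meka and Zuckerman (2010), they showed that $W=(4k/\varepsilon)^k$ suffices for any function of $k$ halfspaces. For constant $k$ this gives polynomial running time even at inverse polynomial error, where the Fourier algorithm of Klivans et al. (2004) is no better than brute force.

How much more can be learned in this way? For one fixed ordering of the variables, the coverable functions include all small read-once branching programs (ROBPs) in that ordering. But most concept classes, including halfspaces, polynomial threshold functions, decision trees and DNFs, are closed under permuting the variables. The method applies to such a class only if its members have small covers in *every* order.

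Besides functions of few halfspaces, the evident examples are juntas, parities and modular counters. To our knowledge, it was open whether covers of size $\mathrm{poly}(n,1/\varepsilon)$ in every order can arise, at inverse polynomial accuracy, for any essentially different reason.

### 1.1. Our Results

We show that they cannot. A *periodic halfspace* accepts $x$ if the fractional part of $\langle a,x\rangle+b$ is less than $1/2$. All distances are under the uniform distribution.

**Theorem 1 (Converse for Prefix Covers)** *There is an absolute constant $C$ such that the following holds for $W\ge2$ and $0<\varepsilon\le1/2$. If $f:\{0,1\}^n\to\{0,1\}$ is $(\varepsilon,W)$-prefix coverable in every order, then $f$ is $n^3\varepsilon$-close to a function of at most $C\log_2(W/\varepsilon)$ periodic halfspaces and at most $\log_2^C(nW/\varepsilon)$ individual variables.*

Suppose a permutation-closed class has covers of size $\mathrm{poly}(n,1/\varepsilon)$. Then for every $\delta$, each of its members is $\delta$-close to a function of $O(\log(n/\delta))$ periodic halfspaces and $\mathrm{polylog}(n/\delta)$ variables. The logarithmic dependence on accuracy keeps this informative at inverse polynomial error, the regime for which prefix covers were introduced.

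The number of periodic halfspaces cannot be reduced below $\log_2W-O(1)$ in general (Lemma 7). Periodicity is also necessary. Parity has covers of size 2, but is far from every function of $o(\sqrt n)$ ordinary halfspaces, by the noise sensitivity bound of Klivans et al. (2004).

The contrapositive of Theorem 1 is a lower bound for every function.

**Corollary 2 (Lower Bound for Prefix Covers)** *Suppose that $f$ has distance more than $\delta>0$ from every function of at most $k$ periodic halfspaces and $K$ variables. Let $\varepsilon=\delta/n^3$. Then there is an order in which $f$ is $(\varepsilon,W)$-prefix coverable only if*
$$W\ge(\varepsilon/n)\cdot2^{\min\{k/C,\ K^{1/C}\}}.$$

The first half of the proof yields a description that uses only counting.

**Theorem 3 (Approximation by Subset Sums)** *Under the hypotheses of Theorem 1, $f$ is $n^3\varepsilon$-close to a function of at most $\log_2^C(nW/\varepsilon)$ sums of the form $\sum_{i\in Q}x_i$.*

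Conversely, a function of $K$ such sums has an ROBP of width $(n+1)^K$ in every order. So, up to approximation, quasipolynomial covers in every order are equivalent to dependence on polylogarithmically many subset sums.

The difficulty is that the hypothesis contains no linear structure. We obtain that structure by showing that changing a typical variable can be imitated by changing a few others. Many disjoint imitators behave like extra copies of the variable, and these copies form an integer counter. We then express almost all variables as integer combinations of a few counters, which proves Theorem 3. For Theorem 1, a second use of the covers shows that the resulting function on a lattice has many approximate periods. We hash the lattice modulo these periods.

### 1.2. Other Related Work

The closest earlier result is due to Szegedy (1993). He showed that bounded communication complexity under all partitions of the variables characterizes programs over finite commutative monoids. In the present language, this is the case of $\varepsilon=0$ and constant $W$, which excludes even majority.

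Li et al. (2014), Kannan et al. (2018) and Hosseini et al. (2019) convert streaming algorithms and one-way protocols into linear sketches. In their models the input is a sum of updates, or of shares held by different players, so a group action is given. Here each variable is held by exactly one player, and the action has to be constructed.

Bhangale et al. (2024) show that a bounded function correlating with rank-one functions across random partitions correlates, after a random restriction, with a product function. Their hypothesis is weaker than ours, but their correlation bound is exponentially small in a power of $W$.

Our conclusion resembles the inverse Littlewood–Offord theorems of Tao and Vu (2009), which also find additive structure outside a small exceptional set. We use dissociated sets as in Chang (2002). Our hash functions are a variant of the binary Fourier codes of Raginsky and Lazebnik (2009).

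## 2. Prefix Covers and Periodic Halfspaces

Let $d(f,g)=\Pr_x[f(x)\ne g(x)]$. For $S\subseteq[n]$ and $z\in\{0,1\}^S$, let $f_z$ be the restriction of $f$ obtained by setting $x_S=z$.

**Definition 4 (Covers in Every Order)** *A function $f$ is $(\varepsilon,W)$-prefix coverable in every order if, for every $S\subseteq[n]$, there is a list of at most $W$ assignments to $S$ such that each $f_z$, $z\in\{0,1\}^S$, is $\varepsilon$-close to $f_{z'}$ for some $z'$ on the list.*

Replacing $z$ by $z'$ gives, for every $S$, a map $u_S:\{0,1\}^S\to[W]$ and a Boolean function $f^S$ such that
$$f^S(x)\text{ depends only on }(u_S(x_S),x_{[n]\setminus S}),\qquad d(f,f^S)\le\varepsilon.\tag{1}$$
Our proofs use only (1). They therefore apply whenever every partition of the variables admits a one-way protocol with $W$ messages and error $\varepsilon$ on uniform inputs.

**Definition 5 (Periodic Halfspaces)** *A periodic halfspace is a function $h(x)=1[\{\langle a,x\rangle+b\}<1/2]$, where $a\in\mathbb R^n$, $b\in\mathbb R$ and $\{\cdot\}$ denotes fractional part.*

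Parities are periodic halfspaces. So are ordinary halfspaces, as one sees by scaling down the weights. The cover construction of Gopalan et al. extends to this class.

**Lemma 6** *For $0<\varepsilon\le1$, every function of $k$ periodic halfspaces is $(\varepsilon,(3k/\varepsilon)^k)$-prefix coverable in every order.*

**Proof** A prefix affects a periodic halfspace only through an offset $s\in[0,1)$. As $s$ increases, the value on each suffix changes at most twice. Let $\nu(s)\in[0,2]$ be the expected number of changes up to $s$. Offsets $s,s'$ give restrictions at distance at most $|\nu(s)-\nu(s')|$.

Thus the prefixes split into $\lceil2k/\varepsilon\rceil$ classes of diameter at most $\varepsilon/k$. Take the common refinement of the $k$ partitions and choose one prefix from each class. ■

The following example limits any improvement to Theorem 1.

**Lemma 7 (Tightness)** *Let $n$ be large and let $W=2^r$ with $n^4\le W\le2^n$. Some function is $(0,W)$-prefix coverable in every order, yet has distance more than $1/4$ from every function of $r-4$ periodic halfspaces and fewer than $\lfloor n/r\rfloor$ variables.*

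**Proof** Let $f$ be a random function of $r$ parities on disjoint sets of size $\lfloor n/r\rfloor$. The partial parities give the covers.

If $f$ has an approximation of the stated kind, then for some setting of the individual variables, the restriction of $f$ is $1/4$-close to a function $g$ of $r-4$ periodic halfspaces. The $r$ parities remain uniform under this setting. For a fixed setting and a fixed $g$, the distance is an average of $W$ independent $[0,1]$-valued variables of mean $1/2$. It is at most $1/4$ with probability at most $e^{-W/8}$.

A periodic halfspace is determined by the position of $(a,b)\in[0,1)^{n+1}$ relative to $O(n2^n)$ hyperplanes, so there are $2^{O(n^2)}$ of them. A union bound over $3^n2^{O(rn^2)}2^{W/16}$ choices finishes the proof. ■

### 2.1. Probabilistic Tools

From now on $f$ satisfies (1), and
$$\ell=\lceil\log_2(nW/\varepsilon)\rceil.$$
We may assume that $n$ exceeds a large fixed power of $\ell$, since otherwise both theorems allow us to keep all the variables. In particular, $\ell$ exceeds any constant we need. We do not optimize powers of $\ell$.

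Write $X\approx_\delta X'$ if $\Pr[X\ne X']=O(\delta)$. Write $X\preceq X'$ if
$$\Pr[X\in\mathcal E]=O(\Pr[X'\in\mathcal E]+\varepsilon)$$
for all events $\mathcal E$, and $X\asymp X'$ if this holds in both directions. Implied constants are absolute. The relation $\preceq$ is preserved by adjoining independent variables and by applying a common randomized map. We compose it only a constant number of times. Floors of vectors are coordinatewise.

**Lemma 8 (Small Shifts)** *Let $\Gamma$ have independent Gaussian coordinates with means $R_j/2$ and variances $R_j/4$. Let $v$ satisfy $\sum_jv_j^2/R_j\le1/\ell$.*

*(a) We have $\Gamma+v\asymp\Gamma$.*

*(b) Suppose the dimension is at most $\ell^{15}$ and all $R_j$ are integers of size at least $\ell^{40}$. Let $Z$ have independent $\mathrm{Bin}(R_j,1/2)$ coordinates, and let $U$ be independent and uniform in the unit cube. Then $Z+U\asymp\Gamma$. If $v$ is integral, then $Z+v\asymp Z$.*

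**Proof** For (a), under either law the log-likelihood ratio is Gaussian with variance at most $4/\ell$ and mean at most $2/\ell$ in absolute value. It is bounded by a constant except with probability $2^{-\ell}\le\varepsilon$.

For (b), both laws put mass at least $1-\varepsilon$ on the region where every coordinate is within $\ell\sqrt{R_j}$ of $R_j/2$. On this region, Stirling's formula bounds the absolute log-ratio of the densities by $O(\sum_j\ell^3/\sqrt{R_j})=O(1)$. The last claim follows from (a) by taking floors. ■

**Lemma 9 (Combining Summaries)** *Let $X_1,\dots,X_m,\omega$ be independent, and let $g$ be a Boolean function of them. Suppose that for each $t$, $g$ is $\delta_t$-close to a function that depends on $X_t$ only through $\phi_t(X_t)$. Then $g$ is $2\sum_t\delta_t$-close to a function of $\phi_1(X_1),\dots,\phi_m(X_m),\omega$.*

**Proof** Resampling $X_t$ given $\phi_t(X_t)$ preserves the joint law and changes $g$ with probability at most $2\delta_t$. Resample each $X_t$ in turn. The final value can be generated from the summaries and $\omega$. Fix the best choice of the randomness used to generate it. ■

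We use two published results. The first is stated in the coupling form given by Strassen's theorem.

**Theorem 10 (Gaussian Approximation)** (Zaitsev, 1987) *Consider a sum of independent random vectors in $\mathbb R^d$, each within Euclidean distance $\tau$ of its mean. For every $r>0$, the sum can be coupled to a Gaussian with the same mean and covariance so that their distance exceeds $r$ with probability at most $cd^{5/2}\exp(-r/(cd^{5/2}\tau))$. Here $c$ is an absolute constant.*

**Theorem 11 (Gaussian Isoperimetry)** (Borell, 1975) *Let $\gamma$ be a nondegenerate Gaussian measure with variance at most $s^2$ in every direction. For every union $\mathcal E$ of unit lattice cubes, $\min\{\gamma(\mathcal E),1-\gamma(\mathcal E)\}$ is at most $s\sqrt{\pi/2}$ times the integral of the density of $\gamma$ over $\partial\mathcal E$.*

## 3. From Prefix Covers to Sums

### 3.1. Imitating a Variable

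**Definition 12 (Imitators)** *A set $B\subseteq[n]\setminus\{i\}$ imitates $i$ if there are a set $D\subseteq\{0,1\}^B$ of density at least $1/2$ and an injection $\sigma:D\to\{0,1\}^B$ such that*
$$\mathbb E_{z\in D}\ d\big(f_{x_B=z,\,x_i=1},\ f_{x_B=\sigma(z),\,x_i=0}\big)\le4\varepsilon.$$

**Lemma 13** *In every $S\subseteq[n]$, all but at most $6\ell$ elements $i$ are imitated by $S\setminus\{i\}$.*

**Proof** Since the bits are independent, their mutual informations with $u_S$ sum to at most $\ln W$. If the laws of $u_S$ given $x_i=0$ and given $x_i=1$ have total variation distance more than $1/2$, Pinsker's inequality shows that $i$ contributes at least $1/8$. This happens for at most $8\ln W\le6\ell$ elements.

For any other $i$, we can match at least half of the assignments with $x_i=1$ to distinct assignments with $x_i=0$ having the same value of $u_S$. Matched assignments give identical restrictions of $f^S$. By (1), their restrictions of $f$ have average distance at most $4\varepsilon$. ■

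We next choose a small set of variables that imitates most of the others and whose members have many imitators of their own.

**Lemma 14 (Layers)** *There is a partition of $[n]$ into at most $\ell$ layers $J_a\cup I_a$ and a remainder of size at most $\ell^{160}$. There are also numbers $n_a>\ell^{160}$ with $n_{a+1}\le n_a/2$, where $n_a$ counts the variables not in earlier layers. These have the following properties.*

- *$J_a$ has size $18\ell$, is disjoint from $I_a$, and imitates every $i\in I_a$.*
- *There are two collections of sets, called banks. Each contains $\lceil n_a/\ell^6\rceil$ imitators of every $j\in J_a$, for every $a$. All the sets in the two banks are pairwise disjoint and avoid $J=\bigcup_aJ_a$.*
- *Call layer $a$ large if $n_a\ge\ell^{164}$. For $j$ in a large layer, its imitators in the banks lie in $I=\bigcup_aI_a$.*

**Proof** Suppose that $n_a>\ell^{160}$ variables remain. Call one of them *rich* if it has at least $n_a/\ell^3$ disjoint imitators of size exactly $6\ell$, and *poor* otherwise.

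For poor $j$, let $X_j$ be the union of a maximal disjoint family of such imitators. Then $|X_j|\le6n_a/\ell^2$, and $X_j$ meets every imitator of $j$ of size $6\ell$. Join poor variables $j,j'$ whenever $j'\in X_j$. This graph has average degree at most $12n_a/\ell^2$. By Lemma 13, it has no independent set of size $6\ell+1$. Turán's theorem bounds the number of poor variables by
$$6\ell(1+12n_a/\ell^2)\le n_a/4.$$

In a random sequence of $18\ell+1$ distinct rich variables, the last is imitated by the others with probability at least $2/3$. So some set $J_a$ of $18\ell$ rich variables imitates at least two thirds of the other rich variables. Let $I_a$ consist of the rich variables that it imitates. Removing $J_a\cup I_a$ at least halves the number of remaining variables.

Choose the banks greedily, starting with the last layer. While treating layer $a$, we must avoid $J$ and the sets already chosen. Together these contain $O(n_a/\ell^4)$ variables. For a large layer we also avoid the remainder, which has at most $n_a/\ell^4$ variables. Each $j\in J_a$ has at least $n_a/\ell^3$ disjoint imitators, so one is always available. ■

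For $j\in J_a$, write $n(j)=n_a$. Let $E$ consist of all variables outside the sets $I_a$ of the large layers. Then
$$|E|\le\ell^{164}+18\ell^2.$$
These will be the individual variables in Theorem 1.

### 3.2. Counters

We now turn imitators into copies of a variable. Attach a fresh uniform bit $b$ to an imitator $(B,D,\sigma)$ of $j$. Call the imitator *active* if $b=0$ and $x_B\in D$, or if $b=1$ and $x_B\in\sigma(D)$. Its *label* is $x_B$ in the first case and $\sigma^{-1}(x_B)$ in the second.

An imitator is active with probability at least $1/2$. Given that it is active, $b$ is uniform and independent of the label, and together they determine $x_B$. Exchanging $b$ with $x_j$ while keeping the label changes $f$ with probability at most $4\varepsilon$.

Consider a subcollection of one bank with at least $4R_j$ imitators of each $j$, where $R_j=0$ or $R_j\ge\ell^2$. Call the bits of the first $R_j$ active imitators the *copies* of $x_j$. The probability that some $j$ has too few active imitators is at most $\varepsilon$. In that event, complete its list with fresh bits that affect nothing.

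The *auxiliary data* consist of the activity pattern, the labels of the selected imitators, and the values of the variables in the other imitators. The copies are uniform and independent of the auxiliary data. Together they determine all variables in the subcollection.

**Lemma 15 (Counters)** *Apply this construction to one or both banks. Then $f$ is $O(n\varepsilon)$-close to a function that, for every $j\in J$, depends on $x_j$ and its copies only through their sum.*

**Proof** Work on the event that there are enough active imitators. Consider the exchanges of a variable $x_j$ with one of its copies. The probabilities that these change $f$, summed over all $j$ and all copies, total at most $4n\varepsilon$.

Every permutation of $x_j$ and its copies is a product of such exchanges in which each is used at most twice. The exchanges preserve the joint law. Hence permuting all the groups at random changes $f$ with probability at most $8n\varepsilon+\varepsilon$, including the excluded event. The permuted bits can be generated from their sums. ■

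### 3.3. Expressing Variables through Counters

Fix one bank, called the *main* bank, and let $S$ be the set of variables of $I$ outside it. Put
$$m=\ell^{12},\qquad d=m|J|\le18\ell^{14},\qquad r_j=\lceil n(j)/\ell^{19}\rceil,\qquad \eta=n^2\varepsilon.$$
Use the main bank to create $mr_j-1$ copies of each $x_j$. Split $x_j$ and its copies into $m$ groups of $r_j$ bits, and let $Z_{t,j}$ be the sum of group $t$. Thus $Z\in\mathbb Z^d$ has independent binomial coordinates. Let $\omega$ consist of the auxiliary data and all variables outside $S$, $J$ and the main bank. Then $x_S$, $Z$ and $\omega$ are independent.

For $v\in\mathbb R^d$, define
$$\bar v_j=\sum_tv_{t,j},\qquad \|v\|=\max_{t,j}\frac{|v_{t,j}|}{\sqrt{n(j)}}.$$
Call $v$ *short* if $\|v\|\le\ell^{-18}$. A short vector satisfies $\sum_{t,j}v_{t,j}^2/r_j\le18\ell^{-3}$, so Lemma 8 applies to shifts of $Z$ by short integer vectors.

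**Lemma 16 (Linear Representation)** *There are a matrix $M\in\{0,\pm1\}^{d\times S}$ and a Boolean function $\Phi$ such that*
$$f(x)\approx_\eta\Phi(Y,\omega),\qquad\text{where }Y=Mx_S+Z.$$
*For $i\in I_a\cap S$, column $i$ is supported on $\{t\}\times J_a$ for some $t$.*

**Proof** Lemma 15 gives $f(x)\approx_{n\varepsilon}G(x_S,\bar Z,\omega)$. Extend $G$ arbitrarily to all integer counter values. We suppress $\omega$.

First we find a weight vector for each $i\in I_a\cap S$. Let $(D,\sigma)$ witness that $J_a$ imitates $i$, and put $Z^-=\bar Z-x_{J_a}$. For uniform $z\in D$, both $(z,1)$ and $(\sigma(z),0)$ have density at most 4 relative to uniform. Therefore
$$G(x_S^{i\to1},Z^-+z)\approx_{n\varepsilon}G(x_S^{i\to0},Z^-+\sigma(z)).$$
Fix a $z$ for which this holds, and let $w_i=\sigma(z)-z$. The law of $\bar Z$ is a mixture of the laws of $Z^-+z'$ over $z'\in\{0,1\}^{J_a}$. By Lemma 8, $\bar Z\preceq Z^-+z$. Hence
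$$G(x_S^{i\to1},\bar Z)\approx_{n\varepsilon}G(x_S^{i\to0},\bar Z+w_i).\tag{2}$$

Split $S$ into blocks $Q_1,\dots,Q_m$, each having at most $2n_a/m$ elements of each $I_a$. For $i\in Q_t$, let column $i$ of $M$ be $w_i$, placed in the coordinates $(t,j)$.

Fix $t$ and draw an independent uniform $x'$. Replace the bits $x_i$, $i\in Q_t$, by $x_i'$ one at a time, adding $(x_i-x_i')w_i$ to the counter argument of $G$ at each step. At any given step the hybrid string is uniform. By Hoeffding's inequality, except with probability $\varepsilon$ the accumulated shift $s$ satisfies $s_j^2\le16\ell\,n(j)/m$ for all $j$. In that case
$$\sum_j\frac{s_j^2}{mr_j}\le288\ell^{-2}\le\frac1\ell.$$
Conditioned on such $x_S$ and $x'$, Lemma 8 gives $\bar Z+s\preceq\bar Z$. Averaging and applying (2), each step changes $G$ with probability $O(n\varepsilon)$.

After the last step, the value depends on $(x_{Q_t},Z_t)$ only through
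$$Y_t=Z_t+\sum_{i\in Q_t}x_iw_i.$$
Fix the best $x'$ for each block and apply Lemma 9. The total error is $O(n^2\varepsilon)$. ■

We regard $\Phi(\cdot,\omega)$ as defined on all of $\mathbb Z^d$. For $Q\subseteq S$, we write $Mx_Q$ for the contribution of the variables in $Q$.

**Proof of Theorem 3** Let $S_1$ be the part of $[n]\setminus E$ outside the first bank, and let $S_2$ be the rest of $[n]\setminus E$. Then $S_2$ lies outside the second bank.

Apply Lemma 16 with the first bank as the main bank. Given the variables outside $S_1$, the pair $(Z,\omega)$ is independent of $x_{S_1}$. So $f$ is $O(\eta)$-close to a function that depends on $x_{S_1}$ only through $Mx_{S_1}$. Each coordinate of this vector is a difference of two subset sums.

Do the same for $S_2$ with the second bank, and apply Lemma 9. The result is a function of at most $4d+|E|$ subset sums, with error $O(\eta)\le n^3\varepsilon$. ■

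## 4. From Sums to Periodic Halfspaces

The vector $Y$ may carry many more than $\log W$ bits. We now remove the excess, keeping the notation of Section 3.3.

### 4.1. Finding Approximate Periods

Put $\rho=\ell^{-39}$ and $N=\ell^{16}$. Let $X$ be the set of $v\in\mathbb Z^d$ that satisfy $\|v\|\le\rho$ and are supported on coordinates $(t,j)$ with $j$ in a large layer.

**Lemma 17 (Many Periods)** *There is an absolute constant $C_1$ such that, among any $2W+1$ elements of $X$, two distinct ones have a difference $v$ satisfying*
$$\Pr[\Phi(Y+v,\omega)\ne\Phi(Y,\omega)]\le C_1\eta.\tag{3}$$

**Proof** We realize every element of $X$ by an assignment to one fixed set of variables, and then apply (1) to that set.

Take the imitators of variables in large layers from the bank that is not the main bank. Keep each independently with probability $\ell^{-42}$, and let $T\subseteq S$ be the union of those kept. By Markov's and Chernoff's inequalities, we can fix an outcome in which

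- $|T\cap I_a|\le n_a\ell^{-40}$ for every layer $a$;
- every $j\in J$ in a large layer retains at least $n(j)\ell^{-48}/2$ imitators.

The first property and Hoeffding's inequality show that, except with probability $\varepsilon$,
$$\|Mx_T-\mathbb E\,Mx_T\|\le\ell^{-19}.\tag{4}$$

Use the retained imitators to create $r_j'=\lceil n(j)/\ell^{49}\rceil$ further copies of each $x_j$ in a large layer. Let $b'$ be these copies, $Z'$ their vector of sums, and $\omega'$ their auxiliary data. Lemma 15, applied to both banks, gives
$$f(x)\approx_{n\varepsilon}H(\bar Z+Z'),\tag{5}$$
where $H$ also depends on $x_{S\setminus T}$, $\omega$ and $\omega'$.

Fix $v\in X$. We can add it to either set of counters. Since $Z+v\preceq Z$, Lemma 16 and (5) give
$$\Phi(Y+v,\omega)\approx_\eta H(\bar Z+Z'+\bar v).$$
Also $\sum_j\bar v_j^2/r_j'\le|J|m^2\rho^2\ell^{49}\le18\ell^{-3}$, so $Z'+\bar v\preceq Z'$.

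Draw $b^v$ uniformly among the strings with sums $Z'+\bar v$. Such strings exist except with probability $O(\varepsilon)$; otherwise choose $b^v$ arbitrarily. Then $b^v\preceq b'$. Let $z^v$ be the assignment to $T$ determined by $(b^v,\omega')$. Applying (5) and (1) with $b^v$ in place of $b'$, we obtain
$$\Phi(Y+v,\omega)\approx_\eta f^T(z^v,x_{[n]\setminus T}).\tag{6}$$

Now take $2W+1$ elements of $X$. Let $\tau$ consist of $b'$, $\omega'$ and the strings $b^v$ for these elements. Fix a value of $\tau$ for which (4) holds and the average conditional error in (6) is $O(\eta)$. At least $W+1$ of the elements have error at most twice this average. Two of them, say $v$ and $v'$, satisfy $u_T(z^v)=u_T(z^{v'})$. Conditioned on $\tau$, we therefore have
$$\Phi(Y+v,\omega)\approx_\eta\Phi(Y+v',\omega).$$

It remains to remove the conditioning. It affects $(Y,\omega)$ only by fixing $Mx_T$. By (4), a fresh value of $Mx_T$ differs from the fixed value plus $v'$ by a short vector, except with probability $\varepsilon$. Lemma 8, applied to $Z$, gives $Y\preceq(Y+v'\mid\tau)$. Thus $v-v'$ satisfies (3). ■

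**Corollary 18** *There are a set $\mathcal C\subseteq\mathbb Z^d$ with $|\mathcal C|\le2W$ and an integer $d\times N$ matrix $A$ such that*
$$X\subseteq\mathcal C+A\{0,\pm1\}^N.$$
*Each column $v_p$ of $A$ satisfies (3) and $\|v_p\|\le2\rho$.*

**Proof** Let $V$ be the set of integer vectors of norm at most $2\rho$ that satisfy (3). Take a maximal $\mathcal C\subseteq X$ in which no two distinct elements have a difference in $V$. Then $|\mathcal C|\le2W$ and $X\subseteq\mathcal C+(V\cup-V)$.

Take a maximal sequence in $V$ whose subset sums are all distinct. It has fewer than $N$ members, because $(2N\sqrt n+1)^d<2^N$. By maximality, every element of $V$ is a $\{0,\pm1\}$-combination of its members. Pad the sequence with zero vectors to obtain $A$. ■

### 4.2. Combining the Periods

Let $P_r=\{A\kappa:\kappa\in\mathbb Z^N\cap[-r,r]^N\}$, and put
$$q=\ell^{41},\qquad\lambda=100qN,\qquad s=\lambda N\ell.$$
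A long sum of periods may take $Y$ outside its typical range, where $\Phi$ is arbitrary. So we cannot simply iterate (3). Nevertheless, the value of $\Phi$ can be recovered after such a sum is added.

**Lemma 19 (Recovery from a Noisy Sum)** *Let $U$ be uniform on $[0,1)^d$, and let $\Xi\in\mathbb R^N$ have independent centered Gaussian coordinates of variance $s^2$. Take both independent of everything else. There is a Boolean function $\Psi$ such that*
$$\Phi(Y,\omega)\approx_{sN\eta}\Psi(Y+U+A\lfloor\Xi\rfloor,\omega).$$

**Proof** Apply Theorem 10 to $Mx_S$, whose summands lie within distance $\ell$ of their means. Except with probability $\varepsilon$, it is within Euclidean distance $\ell^{40}$ of its Gaussian counterpart. Such a difference is short, since $n(j)>\ell^{160}$.

Let $\Gamma$ be an independent Gaussian with the mean and covariance of $Y$. Use Lemma 8(b) to replace $Z+U$ by a Gaussian, and Lemma 8(a) to absorb the coupling error. This gives
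$$Y+U\asymp\Gamma+v\qquad\text{for every short }v\in\mathbb R^d.\tag{7}$$
In particular, (7) holds for $v=A\{\xi\}$ with any $\xi\in\mathbb R^N$, because $\|A\{\xi\}\|\le2\rho N=2\ell^{-23}$.

Set $\Omega=\Gamma+A\Xi$. Given $(\Omega,\omega)$, the vector $\Xi$ is a nondegenerate Gaussian with variance at most $s^2$ in every direction. Consider the Boolean function
$$\xi\longmapsto\Phi(\lfloor\Omega\rfloor-A\lfloor\xi\rfloor,\omega),$$
which is constant on unit cubes. Let $\Psi(\Omega,\omega)$ be its more likely value under this conditional law. We bound the error using Theorem 11.

At a point $\xi$ on a face $\xi_p\in\mathbb Z$, the values on the two sides are $\Phi(y,\omega)$ and $\Phi(y+v_p,\omega)$, where $y=\lfloor\Omega\rfloor-A\lfloor\xi\rfloor$. Given $\Xi=\xi$, this vector is $y_\xi=\lfloor\Gamma+A\{\xi\}\rfloor$. Let $\varphi$ be the density of $\Xi$. By Fubini's theorem, the boundary integral averaged over $(\Omega,\omega)$ equals
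$$\sum_{p=1}^N\int_{\{\xi:\,\xi_p\in\mathbb Z\}}\varphi(\xi)\,\Pr[\Phi(y_\xi,\omega)\ne\Phi(y_\xi+v_p,\omega)]\,d\xi.$$

By (7) and (3), each probability is $O(\eta)$. For each $p$, the integral of $\varphi$ is the sum over the integers of a Gaussian density of variance $s^2$, which is at most 2. Theorem 11 now gives
$$\Phi(\lfloor\Gamma+A\{\Xi\}\rfloor,\omega)\approx_{sN\eta}\Psi(\Gamma+A\{\Xi\}+A\lfloor\Xi\rfloor,\omega).$$
Condition on $\Xi$ and use (7) to replace $\Gamma+A\{\Xi\}$ by $Y+U$. ■

### 4.3. Hashing Modulo the Periods

Fix any $S_0\subseteq S\setminus E$.

**Lemma 20 (Hashing)** *There are $k=O(\log(W/\varepsilon))$ periodic halfspaces in $x_{S_0}$ whose values determine a vector $c\in\mathbb Z^d$ such that $c-Mx_{S_0}\in P_\lambda$ with probability at least $1-2\varepsilon$.*

**Proof** Put $y=Mx_{S_0}$ and $y_0=\lfloor\mathbb E\,y\rfloor$. Except with probability $\varepsilon$, we have $\|y-y_0\|\le\ell$. In that case, divide with remainder to write
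$$y-y_0=qy'+y'',$$
where the coordinates of $y''$ lie in $\{0,\dots,q-1\}$. Both $y'$ and $y''$ are supported on the large layers. Moreover $\|y'\|\le\ell^{-40}+\ell^{-80}\le\rho$ and $\|y''\|\le q\ell^{-80}=\rho$, so both lie in $X$. By Corollary 18,
$$y\in\mathcal C'+P_{2q},\qquad\text{where }\mathcal C'=\{y_0+qc_1+c_2:c_1,c_2\in\mathcal C\}.\tag{8}$$
There are at most $4W^2$ centers in $\mathcal C'$.

Let $\mu$ be the law of $A\zeta$ for $\zeta$ uniform on $\{1,\dots,\lambda\}^N$. Draw $\theta\in[0,1)^d$ with density
$$\Big|\sum_z\sqrt{\mu(z)}\,e^{2\pi i\langle\theta,z\rangle}\Big|^2.$$
By Parseval's identity this is a probability density, and for $v\in\mathbb Z^d$,
$$\mathbb E\cos(2\pi\langle\theta,v\rangle)=\sum_z\sqrt{\mu(z)\mu(z+v)}.$$
The right side is zero if $v\notin P_\lambda$. If $v\in P_{2q}$, it is at least the overlap between $\mu$ and its translate, hence at least $1-2qN/\lambda=49/50$.

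Draw $\beta$ uniformly from $[0,1)$ and set $h(z)=1[\{\langle\theta,z\rangle+\beta\}<1/2]$. Let $\Delta$ be the distance from $\langle\theta,v\rangle$ to the nearest integer. Then
$$\Pr[h(z)\ne h(z+v)]=2\,\mathbb E\Delta,\qquad 8\Delta^2\le1-\cos(2\pi\Delta)\le2\pi\Delta.$$
The disagreement probability is therefore at most $0.1$ for $v\in P_{2q}$, and at least $1/\pi>0.3$ for $v\notin P_\lambda$.

Draw $k=\lceil50\ln(4W^2/\varepsilon)\rceil$ such functions independently. Given their values at $y$, output the first center whose values differ in at most $0.2k$ places, or an arbitrary center if there is none. For each $y$ satisfying (8), Hoeffding's inequality and a union bound show that the output lies in $y+P_\lambda$ except with probability $4W^2e^{-k/50}\le\varepsilon$.

Fix the best choice of the functions. Each $h(Mx_{S_0})$ is a periodic halfspace. ■

**Proof of Theorem 1** Let $c$ be as in Lemma 20, and predict $f(x)$ by
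$$\Psi\big(c+Mx_{S\setminus S_0}+Z+U+A\lfloor\Xi\rfloor,\ \omega\big).$$
Except with probability $2\varepsilon$, we have $c=Mx_{S_0}+A\kappa$ for an integer vector $\kappa\in[-\lambda,\lambda]^N$ determined by $x_{S_0}$. The prediction is then $\Psi(Y+U+A\lfloor\Xi+\kappa\rfloor,\omega)$.

Since $N\lambda^2/s^2\le1/\ell$, Lemma 8(a) gives $\Xi+\kappa\preceq\Xi$ for each such $\kappa$. By Lemmas 16 and 19, the prediction errs with probability $O(sN\eta)=O(\ell^{90}n^2\varepsilon)$.

Given the variables outside $S_0$, everything in the prediction other than $c$ can be sampled independently of $x_{S_0}$. Fixing this randomness gives an approximation to $f$ that depends on $x_{S_0}$ only through $k$ periodic halfspaces.

Apply this to the sets $S_1$ and $S_2$ from the proof of Theorem 3, using the first and second bank respectively as the main bank. Lemma 9 gives a function of $2k$ periodic halfspaces and the variables in $E$. Its distance from $f$ is $O(\ell^{90}n^2\varepsilon)$, which is at most $n^3\varepsilon$ by our assumption on $n$. ■

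## 5. Conclusions

For classes closed under permuting the variables, small prefix covers under the uniform distribution reach periodic halfspaces and, up to approximation and polylogarithmically many individual variables, nothing else.

Several quantitative questions remain. The exponent in our bound on the number of individual variables is large, so Theorem 1 is informative only when $\log(W/\varepsilon)$ is at most a small power of $n$. We do not know whether these variables can be eliminated while keeping the number of periodic halfspaces nearly linear in $\log(W/\varepsilon)$.

We also leave open the case of general product distributions, to which the algorithm of Gopalan et al. applies. Our counters need many variables that are far from constant, and strongly biased bits would require a different argument.
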